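\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\F}{\mathbf F}
\newcommand{\cH}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\xb}{\overline x}

\title[Stability and mathematical programs]{A short proof of Pedregal's stability theorem for mathematical programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pedregal attached a discontinuous vector field to a mathematical program, and stated that its asymptotically stable Filippov equilibria are the local minima of the program. We prove this equivalence for all feasible points, under the original hypotheses, from one dissipation inequality. No analysis of sliding motions and no exact penalization theorem is needed. The remaining assertion, that no infeasible point is asymptotically stable, is false in general. We give a counterexample, and the same argument identifies all the exceptions.
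\end{abstract}

\maketitle

\section{Introduction}
The link between the minimization of a smooth function $f$ and the gradient system $x'=-\nabla f(x)$ rests on the identity
\begin{equation}\label{gradient}
\frac d{dt}f(x(t))=-|x'(t)|^2 .
\end{equation}
It is the reason why an isolated critical point is asymptotically stable precisely when it is a local minimum (see \cite{AK}). Our purpose is to show that an inequality of the same shape governs the constrained problem
\begin{equation}\label{program}
\hbox{Minimize in }x\in\R^N:\quad f(x)\quad\hbox{subject to}\quad g(x)\le0,\ h(x)=0,
\end{equation}
with data $f:\R^N\to\R$, $g:\R^N\to\R^m$, $h:\R^N\to\R^n$ of class $C^1$.

We write gradients as columns, and $A(x)$ for the $n\times N$ Jacobian matrix of $h$. A \emph{KKT point} is a feasible $x$ at which the Karush--Kuhn--Tucker conditions
\begin{equation}\label{kkt}
\nabla f(x)+\sum_{i=1}^m\mu_i\nabla g_i(x)+A(x)^T\lambda=0,\qquad \mu_i\ge0,\quad \mu_ig_i(x)=0,
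\end{equation}
hold for some $\mu$ and $\lambda$. Let $\Omega$ be the open set where $AA^T$ is invertible, and let $\cH(x)$ be the range of $A(x)^T$. On $\Omega$, the matrix $P=\mathbf 1-A^T(AA^T)^{-1}A$ is the orthogonal projection onto $\cH^\perp$. Put
$$
G(x)=\max_{1\le i\le m}g_i(x),\qquad \I(x)=\{1\le i\le m: g_i(x)=G(x)\}.
$$
The field introduced by Pedregal \cite{P} is defined on $\Omega$ by
\begin{equation}\label{field}
\Psi(x)=\begin{cases}
-A(x)^Th(x)-P(x)\sum_{i\in\I(x)}\nabla g_i(x),& G(x)>0,\\
-A(x)^Th(x)-P(x)\nabla f(x),& G(x)\le0 .
\end{cases}
\end{equation}
If there are no equality constraints, set $P=\mathbf 1$ and omit $h$. If there are no inequality constraints, take $m=1$ and $g_1=-1$. Solutions and equilibria of $x'=\Psi(x)$ are understood in Filippov's sense, which is recalled in Section 2.

We prove the following.

\begin{theorem}\label{main}
Let $f$, $g$, $h$ be of class $C^1$, and assume:
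\begin{itemize}
\item[(H1)] $\Omega$ contains $\{h=0\}$;
\item[(H2)] if $G(x)=0$, then $\cH(x)\cap\operatorname{span}\{\nabla g_i(x): i\in\I(x)\}=\{0\}$;
\item[(H3)] if $G(x)=0$, then $0\notin\operatorname{co}\{\nabla g_i(x): i\in\I(x)\}$;
\item[(H4)] the KKT points are isolated.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] A feasible point is an asymptotically stable equilibrium of $\Psi$ if and only if it is a KKT point and a local minimum of \eqref{program}.
\item[(b)] An infeasible point of $\Omega$ is an asymptotically stable equilibrium of $\Psi$ if and only if it is an isolated equilibrium and a local minimum of $G$ on $\{h=0\}$. Such a minimum is strict, and its value is positive.
\end{itemize}
\end{theorem}

The hypotheses are those of the main theorem of \cite{P}. The conclusion stated there amounts to (a), together with the claim that infeasible points are never asymptotically stable. That claim does not follow from (H1)--(H4). Indeed, take $N=2$ and
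\begin{equation}\label{example}
f(x)=-x_1,\qquad g(x)=x_1^3-3x_1+3,\qquad h(x)=x_2 .
\end{equation}
The cubic has exactly one real root $a$, which is simple and lies in $(-3,-2)$. The only KKT point is $(a,0)$, and (H1)--(H4) hold. But $g(1,0)=1$, and near $(1,0)$ we have $\Psi(x)=(3-3x_1^2,\,-x_2)$. So the infeasible point $(1,0)$ is a sink, with eigenvalues $-6$ and $-1$. Theorem \ref{main} shows that the conclusion of \cite{P} holds word for word exactly when there is no point of the kind described in (b).

The idea of the proof is as follows. Let $G^+=\max(G,0)$, and measure infeasibility by $p=G^++K|h|$, with $K$ a large constant. Near a feasible point, every solution satisfies
\begin{equation}\label{idea}
\frac d{dt}(f+\kappa p)(x(t))\le-\frac1m|x'(t)|^2\qquad\hbox{for all large }\kappa .
\end{equation}
This substitute for \eqref{gradient} comes from one scalar product, which is computed in the same way however many constraints are active. The freedom in $\kappa$ then turns \eqref{idea} into stability by a compactness argument. Beyond elementary analysis, we use only the existence and continuation of Filippov solutions.

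Section 2 describes the Filippov velocities and proves a stability criterion. Section 3 establishes \eqref{idea}, and with it part (a). Section 4 deduces part (b). Section 5 gives conditions that exclude infeasible stable equilibria, and covers linear programming.

The ingredients of $\Psi$ have a long history. Flows combining a projected gradient with a term that restores equality constraints appear in \cite{T}, \cite{Y}. Switching between the objective and a violated constraint goes back, in discrete time, to Polyak \cite{Po}. For sliding modes and differential inclusions in optimization, see \cite{KU}, \cite{FNQ}, \cite{NQ}. For the field \eqref{field} itself, the only earlier argument we know is that of \cite{P}. It passes from solutions that approach $\{h=0\}$ to solutions contained in that set. It then examines the motion along the surfaces of discontinuity, treating $\I(x)$ as locally constant on $\{G=0\}$, which fails at corners. Neither step is needed here.

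The closest work in method is by Allibhoy and Cort\'es \cite{AC}. For a different, locally Lipschitz field, they prove stability of isolated local minima first within the feasible set, and then in the whole space by using an exact penalty function as a Lyapunov function. See \cite{MC} for a recent use of that scheme, and \cite{KK} for an approach with separate functions for the cost and the infeasibility. The choice of $f+\kappa p$ is therefore not new. That route, however, requires the penalty function to have a strict local minimum, which is a separate result on exact penalization (compare \cite{HM}). We avoid it by letting $\kappa$ depend on the sphere that solutions must not cross, a device taken from McShane's proof of the multiplier rule \cite{M}. The way we differentiate a maximum along a curve is standard in nonsmooth stability theory, for which see \cite{C}.

\section{The discontinuous field}
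\subsection{Filippov solutions and their velocities}
For $x\in\Omega$, let $\F(x)$ be the convex hull of the limit values of $\Psi(y)$ as $y\to x$. The map $\F$ is locally bounded, has a closed graph, and has non-empty, compact, convex values. A \emph{solution} is a locally absolutely continuous curve with $x'(t)\in\F(x(t))$ for almost every $t$. An \emph{equilibrium} is a point with $0\in\F(x)$. For any map with the properties just listed, at least one solution starts from each point, and a maximal solution that stays in a compact subset of $\Omega$ is defined for all $t\ge0$ (\cite[\S7]{F}). Uniqueness is not assumed.

A point $\xb$ is \emph{stable} if, given any neighbourhood of $\xb$, all solutions starting close enough to $\xb$ stay in it. It is \emph{asymptotically stable} if, in addition, all maximal solutions starting close enough converge to $\xb$.

Set $g_0\equiv0$, so that $G^+=\max_{0\le i\le m}g_i$, and put
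$$
\J(x)=\{0\le i\le m: g_i(x)=G^+(x)\}.
$$
Every $v\in\F(x)$ can be written as
\begin{equation}\label{velocity}
v=-u-sPq,\qquad u=A^Th,\qquad q=\alpha_0\nabla f+\sum_{i=1}^m\alpha_i\nabla g_i,
\end{equation}
where $1\le s\le m$ and $\alpha=(\alpha_0,\dots,\alpha_m)$ is a probability vector supported in $\J(x)$. To see this, note first that $\Psi(x)$ has this form: take $s=\alpha_0=1$ if $G(x)\le0$, and otherwise take $s=\#\I(x)$ and $\alpha$ uniform on $\I(x)$. The form passes to limit values because $\J(y)\subset\J(x)$ for $y$ near $x$. It passes to convex combinations because $v$ is affine in $s\alpha$, which ranges over a convex set.

The vectors $u$ and $Pq$ are orthogonal, and $A^T$ is injective. Hence
\begin{equation}\label{zero}
v=0\quad\hbox{implies}\quad h(x)=0\ \hbox{ and }\ q\in\cH(x).
\end{equation}

We use nothing else about $\F$. The proofs thus apply equally to Filippov's original definition, in which null sets are discarded when forming limit values. In \cite{P}, $\F(x)$ is also intersected with the tangent space to the surface of discontinuity through $x$. This affects neither equilibria nor solutions, since an absolutely continuous curve is tangent to a submanifold at almost every time it spends there.

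\subsection{A criterion for stability}
From now on, a prime on a function of $x$ denotes its time derivative along the solution under consideration.

\begin{lemma}\label{criterion}
Let $B\subset\Omega$ be a closed ball centred at $\xb$, and let $\varphi$, $p$ be Lipschitz functions on $B$, with $p\ge0$ and $p(\xb)=0$. Suppose there is $\kappa_0$ such that every solution in $B$ satisfies, at almost every time,
\begin{equation}\label{dissipation}
p'\le0,\qquad (\varphi+\kappa p)'\le-\frac1m|x'|^2\quad\hbox{for all }\kappa\ge\kappa_0 .
\end{equation}
Then $\xb$ is an asymptotically stable equilibrium if and only if it is a local minimum of $\varphi$ on $\{p=0\}$ and some punctured neighbourhood of $\xb$ contains no equilibrium. In that case the minimum is strict.
\end{lemma}

\begin{proof}
Let $\xb$ be asymptotically stable. Equilibria give constant solutions, so there is no other one near $\xb$. If $y$ is near $\xb$ and $p(y)=0$, a solution from $y$ stays in $B$ and tends to $\xb$. Since $\varphi+\kappa_0p$ does not increase along it, $\varphi(y)\ge\varphi(\xb)$.

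For the converse, shrink $B$ so that $\xb$ minimizes $\varphi$ on $B\cap\{p=0\}$ and $B\setminus\{\xb\}$ contains no equilibrium. Let $y\ne\xb$ be an interior point of $B$ with $p(y)=0$, and follow a solution from $y$ for a short time $\tau>0$. It is not constant, and $p$ vanishes along it. So \eqref{dissipation} gives $\varphi(y)>\varphi(x(\tau))\ge\varphi(\xb)$, and the minimum is strict.

Let $S$ be any sphere centred at $\xb$ in the interior of $B$. The compact sets
$$
\{y\in S:\varphi(y)+\kappa p(y)\le\varphi(\xb)\},\qquad\kappa\ge\kappa_0,
$$
shrink as $\kappa$ grows, and by strictness their intersection is empty. One of them is therefore empty, and the corresponding function $V=\varphi+\kappa p$ satisfies $\min_SV>V(\xb)$. A solution starting close enough to $\xb$ has $V(x(0))<\min_SV$, and so can never reach $S$. Thus $\xb$ is stable. In particular, a solution from $\xb$ is constant, and $\xb$ is an equilibrium.

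Finally, $V$ is bounded on $B$, so a maximal solution trapped inside $S$ satisfies $\int_0^\infty|x'|^2\,dt<\infty$. Choose $t_k\to\infty$ with $x'(t_k)\in\F(x(t_k))$ and $x'(t_k)\to0$. As $\F$ has a closed graph, every cluster point of $x(t_k)$ is an equilibrium in $B$. Hence $x(t_k)\to\xb$, and stability gives $x(t)\to\xb$.
\end{proof}

\section{The feasible situation}
We now restate and prove part (a) of Theorem \ref{main}.

\begin{theorem}\label{feasible}
Under {\rm(H1)--(H4)}, a feasible point $\xb$ is an asymptotically stable equilibrium of $\Psi$ if and only if it is a KKT point and a local minimum of \eqref{program}.
\end{theorem}

\begin{proof}
The proof has three steps.

\smallskip
1. \emph{The basic estimate.} Let $B$ be any closed ball in $\Omega$. We claim that, for all large $K$, the function $p=G^++K|h|$ satisfies
\begin{equation}\label{basic}
\alpha_0f'+p'\le-\frac1m|x'|^2,\qquad p'\le0,
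\end{equation}
almost everywhere along every solution in $B$. Here $x'$ is written in the form \eqref{velocity}.

Fix an interior time $t$ at which $x$, $G^+\circ x$ and $|h\circ x|$ are differentiable and $x'\in\F(x)$. Almost every time is of this kind. For $i\in\J(x(t))$, the non-negative function $(G^+-g_i)\circ x$ vanishes at $t$, so $g_i'=(G^+)'$ at that time. Since $g_0\equiv0$, it follows that
\begin{equation}\label{chain}
q\cdot x'=\alpha_0f'+\sum_{i=0}^m\alpha_ig_i'=\alpha_0f'+(G^+)',\qquad\hbox{and}\qquad (G^+)'=0\ \hbox{ if }\alpha_0>0 .
\end{equation}
By orthogonality, $|x'|^2=|u|^2+s^2|Pq|^2\le m(|u|^2+s|Pq|^2)$. Therefore
\begin{equation}\label{product}
q\cdot x'=-q\cdot u-s|Pq|^2\le(|q|+|u|)\,|u|-\frac1m|x'|^2\le M|h|-\frac1m|x'|^2,
\end{equation}
where $M>0$ depends only on the data and on $B$. Next, let $\sigma>0$ be a lower bound on $B$ for the eigenvalues of $AA^T$. Then $h\cdot h'=u\cdot x'=-|u|^2\le-\sigma|h|^2$, so
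\begin{equation}\label{decay}
|h|'\le-\sigma|h| .
\end{equation}
This also holds if $h(x(t))=0$, because $|h\circ x|$ then has a minimum at $t$.

For $K\ge M/\sigma$, the relations \eqref{chain}--\eqref{decay} give the first inequality in \eqref{basic}. The second follows from the first if $\alpha_0=0$, and from $(G^+)'=0$ and \eqref{decay} if $\alpha_0>0$.

\smallskip
2. \emph{The constraint qualification.} There are $\delta>0$ and a closed ball $B\subset\Omega$ centred at $\xb$ such that every representation \eqref{velocity} at a point of $B$ satisfies
\begin{equation}\label{alternative}
\alpha_0\ge\delta\qquad\hbox{or}\qquad|v|\ge\delta .
\end{equation}
Otherwise there would be representations at points tending to $\xb$, with $\alpha_0\to0$ and $v\to0$. A subsequence would converge to a representation at $\xb$ with $\alpha_0=0$ and $v=0$. Since $\xb$ is feasible, this forces $G(\xb)=0$, with $q$ a convex combination of the $\nabla g_i(\xb)$, $i\in\I(\xb)$. By \eqref{zero}, $q\in\cH(\xb)$. Then (H2) gives $q=0$, which contradicts (H3).

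It follows that every equilibrium $x\in B$ is a KKT point. Indeed, $v=0$ forces $\alpha_0\ge\delta$, so $0\in\J(x)$. Thus $g(x)\le0$, and $g_i(x)=0$ whenever $\alpha_i>0$. By \eqref{zero}, $h(x)=0$ and $q/\alpha_0\in\cH(x)$, which is \eqref{kkt} with $\mu_i=\alpha_i/\alpha_0$.

\smallskip
3. \emph{Dissipation and stability.} Take $B$ and $\delta$ from Step 2, and then $p$ from Step 1. Let $L=\max_B|\nabla f|$, and let $\kappa\ge\max(1/\delta,\,1+mL/\delta)$. If $\kappa\alpha_0\ge1$, the two inequalities in \eqref{basic} give
$$
f'+\kappa p'\le\frac{\alpha_0f'+p'}{\alpha_0}\le-\frac1m|x'|^2 .
$$
If $\kappa\alpha_0<1$, then $\alpha_0<\delta$, so $|x'|\ge\delta$ by \eqref{alternative}. Hence $|f'|\le L|x'|\le(L/\delta)|x'|^2$, and
$$
f'+\kappa p'=\kappa(\alpha_0f'+p')+(1-\kappa\alpha_0)f'\le\Big(-\frac\kappa m+\frac L\delta\Big)|x'|^2\le-\frac1m|x'|^2 .
$$
So Lemma \ref{criterion} applies with $\varphi=f$, and $\{p=0\}$ is the feasible set.

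If $\xb$ is an asymptotically stable equilibrium, it is a local minimum by the lemma, and a KKT point by Step 2. Conversely, let $\xb$ be a KKT point and a local minimum. By (H4) and Step 2, no other point near $\xb$ is an equilibrium. The lemma then shows that $\xb$ is an asymptotically stable equilibrium.
\end{proof}

The definition of stability in \cite{P} asks only that nearby solutions converge to the equilibrium. The theorem also holds with that weaker definition. Indeed, \eqref{dissipation} holds with $\varphi=f$ around every point of the feasible set, which is closed. So a solution that starts at a feasible point $y$ remains feasible, however far it travels, and $f$ does not increase along it. If it converges to $\xb$, then $f(y)\ge f(\xb)$. A feasible equilibrium attracting all nearby solutions is thus a local minimum, and it is a KKT point by Step 2.

\section{The infeasible situation}
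No new estimate is needed outside the feasible set.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Both sides of the equivalence require the point $\xb$ to be an equilibrium. Then $h(\xb)=0$ by \eqref{zero}, and $G(\xb)>0$ because $\xb$ is infeasible. Take a closed ball $B\subset\Omega$ centred at $\xb$ on which $G>0$. On this ball $\alpha_0=0$, so \eqref{decay} and \eqref{basic} give
$$
|h|'\le0,\qquad (G+K|h|)'\le-\frac1m|x'|^2\quad\hbox{for all large }K .
$$
Now apply Lemma \ref{criterion} with $\varphi=G$ and $p=|h|$.
\end{proof}

Here too the weaker definition gives the same points. By \eqref{decay} and \eqref{basic}, a solution starting on $\{h=0\}$ stays there, and $G^+$ does not increase along it. An infeasible equilibrium attracting all nearby solutions is therefore a local minimum of $G$ on $\{h=0\}$, and it is clearly an isolated equilibrium.

\section{Convex and linear programming}
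We close with two conditions that rule out examples such as \eqref{example}. Under either one, the conclusion of \cite{P} holds as originally stated.

\begin{corollary}
Assume {\rm(H1)--(H4)}, and one of the following:
\begin{itemize}
\item the conclusions of {\rm(H2)} and {\rm(H3)} also hold at the points where $h=0$ and $G>0$;
\item $h$ is affine, each $g_i$ is convex, and the feasible set is non-empty.
\end{itemize}
Then the asymptotically stable equilibria of $\Psi$ are exactly the KKT points that are local minima of \eqref{program}.
\end{corollary}

\begin{proof}
At an infeasible equilibrium, \eqref{zero} gives $h=0$, hence $G>0$ and $\alpha_0=0$. It also places a convex combination of the $\nabla g_i$, $i\in\I$, in $\cH$. The first condition excludes this. Under the second, a local minimum of the convex function $G$ on the affine space $\{h=0\}$ is global, so its value is not positive. In either case there is no point of the kind described in Theorem \ref{main}(b), and part (a) gives the result.
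\end{proof}

For a linear program, the KKT points are the optimal solutions. If such a program satisfies (H1)--(H3) and has a unique solution, that solution is therefore the one and only asymptotically stable equilibrium of $\Psi$.

\end{document}
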